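# A SHORT PROOF OF THE MULTIGRID COMPLEXITY BOUNDS FOR DISCRETE-TIME STOCHASTIC CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Chow and Tsitsiklis on the complexity of multigrid successive approximation for continuous-state, discounted Markov Decision Problems. The proof covers their algorithms, with and without an accessibility condition, and retains the joint dependence on the accuracy and the discount factor. It follows only the Bellman residual, and it obtains both cases from one summability inequality. As a separate application, we show that a coarse-grid correction removes the factor $1/(1-\alpha)$ between their upper and lower bounds.

## 1. INTRODUCTION AND SUMMARY

This paper concerns the cost of approximating, within $\epsilon$, the fixed point $J^*$ of the dynamic programming operator

$$TJ(x)=\inf_{u\in U(x)}\Big\{g(x,u)+\alpha\int_S J(y)P(y|x,u)\,dy\Big\},\qquad x\in S. \tag{1.1}$$

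The state has dimension $n$, the control has dimension $m$, and the cost $g$ and transition density $P$ are Lipschitz continuous. Chow and Tsitsiklis [6, Theorem 7.1] proved that successive approximation on a sequence of ever finer grids solves this problem with

$$O\left(\frac{1}{|\log\alpha|}\Big[\frac{1}{(1-\alpha)^2\epsilon}\Big]^{2n+m}\right) \tag{1.2}$$

operations. When the dynamics satisfy an accessibility condition, the bound improves to

$$O\left(\Big[\frac{1}{(1-\alpha)\epsilon}\Big]^{2n+m}\right). \tag{1.3}$$

Their proof compares the iterates with the exact solutions of the discretized problems, and those solutions with $J^*$. It needs a priori bounds on the solutions, an induction over all iterates on all grids, and a theorem that accessibility survives discretization.

We avoid these steps by observing that the stopping test carries all the information needed. The distances between two orbits of the discretized operator have a sum of at most $\tau$ times their initial distance. Here $\tau=1/(1-\alpha)$ in general, and $\tau$ is constant under accessibility. This one inequality bounds the oscillation of any function that passes the test, and it also bounds the number of times the test can fail. Each grid can therefore be analyzed without reference to the history of the computation. Subsection 5.5 identifies the ideas taken from earlier work.

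**Outline of the paper**

Section 2 states the problem. Section 3 describes the discretization and its one-step error. Section 4 proves the summability inequality. Section 5 completes the proof of (1.2)–(1.3) and compares it with earlier analyses. Section 6, which that proof does not use, removes the factor $1/|\log\alpha|$ by means of a different algorithm.

## 2. MARKOV DECISION PROBLEMS

### 2.1. Notation

The state space is a Borel set $S\subset[0,1]^n$, with $n\ge1$, and the control space is $C=[0,1]^m$. We write $d=2n+m$, so that $d\geq 2$. The maximum norm of a vector is $|\cdot|$. All integrals are over $S$, whose volume is at most 1.

On the space $\mathcal B(S)$ of bounded Borel functions we use the sup-norm and the *span*

$$\|J\|_Q=\sup J-\inf J=2\min_{c\in\mathbb R}\|J-c\|_\infty .$$

The difference of two probability densities $p,q$ integrates constants to zero. Hence

$$\Big|\int J(p-q)\Big|\le\tfrac12\|p-q\|_1\,\|J\|_Q. \tag{2.1}$$

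### 2.2. Assumptions

The assumptions are those of [6]. We have $0<\alpha<1$, the sets $U(x)\subset C$ are nonempty, and $\Gamma=\{(x,u):u\in U(x)\}$ is closed in $S\times C$. For some $K\ge1$, and for all states in $S$ and controls in $C$:

**A.1:** $|g(x,u)-g(x',u')|\le K(|x-x'|+|u-u'|)$.

**A.2:** $|P(y|x,u)-P(y'|x',u')|\le K(|y-y'|+|x-x'|+|u-u'|)$.

**A.3:** Each point of $U(x')$ is within $K|x-x'|$ of a point of $U(x)$.

**A.4:** $P(\cdot|x,u)$ is a probability density on $S$, bounded by $K$.

### 2.3. The Dynamic Programming Operator

For $J\in\mathcal B(S)$, the expression in braces in (1.1) is Lipschitz in $(x,u)$. By A.3, $TJ$ is then Lipschitz, so $T$ maps $\mathcal B(S)$ into itself. By A.4, for constants $a$ and $b$,

$$a\le J-J'\le b\quad\Longrightarrow\quad \alpha a\le TJ-TJ'\le\alpha b. \tag{2.2}$$

Thus $T(J+c)=TJ+\alpha c$ for constant $c$, and $T$ contracts both the sup-norm and the span by the factor $\alpha$. Its unique fixed point is the optimal cost function $J^*$. From $\|J-J^*\|_\infty\le\|J-TJ\|_\infty+\alpha\|J-J^*\|_\infty$ we get

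$$\|J-J^*\|_\infty\le\frac{\|TJ-J\|_\infty}{1-\alpha}. \tag{2.3}$$

## 3. DISCRETIZATION

### 3.1. The Discretized Operator

We use the scheme of [6]. A *grid-size* is a number $h\le1/(2K)$ whose reciprocal is a positive integer. Every point of $C$ is then within $h/2$ of the set $C_h=C\cap h\mathbb Z^m$.

The *cells* are the nonempty intersections of $S$ with products of the intervals $[0,h],(h,2h],\dots,(1-h,1]$. Each cell has a representative, and $\bar x$ denotes the representative of the cell containing $x$. A function is *simple* if it is constant on each cell. Let $U_h(x)$ consist of the points of $C_h$ within $h/2$ of a point of $U(\bar x)$, and put

$$P_h(y|x,v)=\frac{P(\bar y|\bar x,v)}{Z},\qquad Z=\int P(\bar z|\bar x,v)\,dz,$$

$$T_hJ(x)=\min_{v\in U_h(x)}\Big\{g(\bar x,v)+\alpha\int J(y)P_h(y|x,v)\,dy\Big\}.$$

By A.2 and A.4, $|Z-1|\le Kh\le1/2$. So $P_h(\cdot|x,v)$ is a probability density, and $T_h$ satisfies (2.2). The function $T_hJ$ is always simple.

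Since $Kh+h/2\le 2Kh$, Assumption A.3 gives

$$\text{each point of either of the sets }U(x),\ U_h(x)\text{ is within }2Kh\text{ of a point of the other.} \tag{3.1}$$

### 3.2. The One-Step Error

**Lemma 3.1:** Let $L=5K^2$. If $x\in S$, $u\in C$, $v\in C_h$ and $|u-v|\le2Kh$, then

$$\|P(\cdot|x,u)-P_h(\cdot|x,v)\|_1\le Lh. \tag{3.2}$$

Moreover, for every $J\in\mathcal B(S)$,

$$\|TJ-T_hJ\|_\infty\le Lh\,(1+\|J\|_Q). \tag{3.3}$$

**Proof:** By A.2, $|P(y|x,u)-P(\bar y|\bar x,v)|\le K(2h+2Kh)\le4K^2h$. Dividing the function $y\mapsto P(\bar y|\bar x,v)$ by $Z$ moves it by $|Z-1|\le Kh$ in $L^1$. This proves (3.2).

By A.1, $|g(x,u)-g(\bar x,v)|\le Lh$. With (2.1), it follows that the expressions minimized in $TJ(x)$ and $T_hJ(x)$ differ by at most $Lh(1+\|J\|_Q)$ whenever $|u-v|\le 2Kh$. By (3.1), so do their infima. **q.e.d.**

## 4. ACCESSIBILITY AND SUMMABILITY

### 4.1. The Two Cases

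A *control law* is a Borel function $\mu:S\to C$ with $\mu(x)\in U(x)$ for all $x$. A *$k$-step density* is the density of the state after $k$ transitions, from some initial state and under some sequence of control laws. These densities are $K$-Lipschitz, and so is their pointwise infimum $r$.

The *$k$-stage accessibility condition with rate $\rho>0$* requires $\int r\ge\rho$. We need only its consequence that any two $k$-step densities satisfy

$$\|p-p'\|_1\le\int(p-r)+\int(p'-r)\le2(1-\rho). \tag{4.1}$$

The two cases of the theorem differ only in the choice of two constants.

- *General case* (A.1–A.4 only): $\tau=1/(1-\alpha)$ and $h_{\max}=1/(2K)$.
- *Special case* (accessibility also holds): $\tau=2k/\rho$ and $h_{\max}=\rho/(2kL)$.

In both cases $\tau\ge1$.

### 4.2. The Summability Inequality

**Lemma 4.1:** For every grid-size $h\le h_{\max}$ and all $J,J'\in\mathcal B(S)$,

$$\sum_{t\ge0}\|T_h^tJ-T_h^tJ'\|_Q\le\tau\,\|J-J'\|_Q. \tag{4.2}$$

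**Proof:** Let $D_t=T_h^tJ-T_h^tJ'$ and $s=\|D_0\|_Q$. By (2.2), $\|D_{t+1}\|_Q\le\alpha\|D_t\|_Q$. This settles the general case.

In the special case, fix $t$ and let $v$ be a simple function that attains the minimum in $T_h(T_h^tJ')$. We first choose a control law $\mu_t$ within $2Kh$ of $v$. Take a continuous surjection $\phi:[0,1]\to C$ (a Peano curve), and let $\lambda(x)$ be the least $\lambda$ such that

$$\phi(\lambda)\in U(x)\quad\text{and}\quad|\phi(\lambda)-v(x)|\le2Kh.$$

These conditions can be met, by (3.1). For each cell $\sigma$ they define a closed subset of $\sigma\times[0,1]$, because $\Gamma$ is closed. So the least value exists and is lower semicontinuous on each cell, and $\mu_t=\phi\circ\lambda$ is Borel.

Using the control $v(x)$ in $T_h(T_h^tJ)(x)$ as well, and then applying (3.2) and (2.1), we obtain

$$D_{t+1}(x)\le\alpha\int D_t(y)P_h(y|x,v(x))\,dy\le\alpha\int D_t(y)P(y|x,\mu_t(x))\,dy+\tfrac12Lhs.$$

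Substituting these inequalities into one another for $t=k-1,\dots,0$ gives

$$D_k(x)\le\alpha^k\int D_0\,p+\tfrac12kLhs,$$

where $p$ is a $k$-step density. Exchanging $J$ and $J'$ gives, for any $x'$ and some $k$-step density $p'$,

$$-D_k(x')\le-\alpha^k\int D_0\,p'+\tfrac12kLhs.$$

We add the two inequalities and use (2.1) and (4.1):

$$\|D_k\|_Q\le(1-\rho+kLh)s\le(1-\rho/2)s.$$

Since $J$ and $J'$ were arbitrary, the nonincreasing sequence $\|D_t\|_Q$ shrinks by the factor $1-\rho/2$ every $k$ steps. Its sum is therefore at most $2ks/\rho$. **q.e.d.**

We define the *residual* of $J$ by $R_h(J)=\|T_hJ-J\|_Q$. By A.1, $R_h(0)\le2K$.

**Corollary 4.1:** For every grid-size $h\le h_{\max}$ and every $J\in\mathcal B(S)$,

$$\sum_{t\ge0}R_h(T_h^tJ)\le\tau R_h(J), \tag{4.3}$$

$$\|J\|_Q\le\tau\,\big(R_h(J)+2K\big). \tag{4.4}$$

**Proof:** Taking $J'=T_hJ$ in (4.2) gives (4.3). Next,

$$\|J\|_Q\le\|J-T_h^tJ\|_Q+\|T_h^tJ-T_h^t0\|_Q+\|T_h^t0-0\|_Q.$$

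By telescoping and (4.3), the outer terms are at most $\tau R_h(J)$ and $\tau R_h(0)$. By (4.2), the middle term tends to zero as $t\to\infty$. **q.e.d.**

## 5. COMPLEXITY OF MULTIGRID SUCCESSIVE APPROXIMATION

### 5.1. Model of Computation

As in [6], each real arithmetic operation, comparison, or oracle query costs one unit. The oracle supplies the cells with their representatives and volumes, the sets $U_h(x)$, and values of $g$ and $P$. The least worst-case cost of computing a simple function within $\epsilon$ of $J^*$ in the sup-norm is denoted by $C(\alpha,\epsilon)$ in the general case, and by $C_{\rm acc}(\alpha,\epsilon)$ in the special case.

The bounds concern $\epsilon\downarrow0$ and $\alpha\uparrow1$, so we assume $\epsilon\le1$ and $\alpha\ge1/2$. Implied constants depend only on $n,m,K$, on $k,\rho$ in the special case, and on the parameters $\theta,h_0$ below.

For simple $J$, evaluating $T_hJ$ requires $O(h^{-(n+m)})$ sums of $O(h^{-n})$ terms each. It therefore costs $O(h^{-d})$.

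### 5.2. The Algorithm

Fix $\theta>0$ and a grid-size $h_0\le h_{\max}$, both independent of $\alpha$ and $\epsilon$. The two algorithms of [6] take the following common form.

**Step 1.** Set $h=h_0$, and let $F_h$ be the fixed point of $T_h$. This is a finite problem of bounded size, so policy iteration solves it in $O(1)$ operations.

**Step 2.** Return $F_h$ if

$$2\theta\tau h\le(1-\alpha)\epsilon. \tag{5.1}$$

Otherwise set $J=F_h$ and halve $h$. The function $J$ is still simple on the new grid.

**Step 3.** Replace $J$ by $T_hJ$ for as long as the following test fails:

$$\alpha R_h(J)\le2\theta\tau h. \tag{5.2}$$

**Step 4.** With $a=\min(T_hJ-J)$ and $b=\max(T_hJ-J)$, set

$$F_h=T_hJ+\frac{\alpha(a+b)}{2(1-\alpha)}$$

and go to Step 2.

### 5.3. Accuracy and Cost

**The output of one grid.** In Step 4 we have $T_hF_h-F_h=T_h^2J-T_hJ-\alpha(a+b)/2$. By (2.2), $T_h^2J-T_hJ$ lies between $\alpha a$ and $\alpha b$. The test (5.2) thus yields

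$$\|T_hF_h-F_h\|_\infty\le\theta\tau h, \tag{5.3}$$

which also holds at $h_0$. Then (4.4) gives

$$1+\|F_h\|_Q\le\tau(3K+2\theta\tau h). \tag{5.4}$$

These are the only properties of $F_h$ that the estimates below use.

**Accuracy.** Let $h_f$ be the final grid-size and $F=F_{h_f}$. By (5.1), $2\theta\tau h_f\le1$, so $1+\|F\|_Q\le4K\tau$. Combining (2.3), (3.3), (5.3) and (5.1),

$$\|F-J^*\|_\infty\le\frac{(4KL+\theta)\,\tau h_f}{1-\alpha}\le\frac{4KL+\theta}{2\theta}\,\epsilon. \tag{5.5}$$

This is at most $\epsilon$ when $\theta\ge4KL$.

**Cost.** Step 3 at grid-size $h$ starts from $F=F_{2h}$. By (3.3), (5.3) and (5.4),

$$\begin{aligned}
\tfrac12R_h(F)&\le\|T_hF-TF\|_\infty+\|TF-T_{2h}F\|_\infty+\|T_{2h}F-F\|_\infty\\
&\le3Lh(1+\|F\|_Q)+2\theta\tau h=O\big(\tau h(1+\tau h)\big).
\end{aligned}$$

Each failure of the test (5.2) contributes more than $2\theta\tau h$ to the sum in (4.3). The number of failures is therefore at most

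$$\frac{\tau R_h(F)}{2\theta\tau h}=O(\tau+\tau^2h).$$

We multiply by the cost $O(h^{-d})$ of an iteration and sum over $h=h_f,2h_f,4h_f,\dots$. Since $d\ge2$, both geometric series converge. Since $\tau h_f\le1/(2\theta)$, the total cost is

$$O\big(\tau h_f^{-d}+\tau^2h_f^{1-d}\big)=O\big(\tau h_f^{-d}\big).$$

Either $h_f=h_0$, or (5.1) failed at $2h_f$. In both events $1/h_f=O\big(\tau/((1-\alpha)\epsilon)\big)$, so the cost is

$$O\left(\tau\Big[\frac{\tau}{(1-\alpha)\epsilon}\Big]^{d}\right).$$

In the general case, $\tau=1/(1-\alpha)\le2/|\log\alpha|$. In the special case, $\tau$ is constant. We have proved the theorem of Chow and Tsitsiklis.

**Theorem 5.1:** Under Assumptions A.1–A.4,

$$C(\alpha,\epsilon)=O\left(\frac1{|\log\alpha|}\Big[\frac1{(1-\alpha)^2\epsilon}\Big]^{2n+m}\right),\qquad
C_{\rm acc}(\alpha,\epsilon)=O\left(\Big[\frac1{(1-\alpha)\epsilon}\Big]^{2n+m}\right).$$

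The multigrid algorithms of Subsection 5.2 run within these bounds for every fixed $\theta>0$. Their output is within $\epsilon$ of $J^*$ whenever $\theta\ge20K^3$.

### 5.4. Remarks

1. The parameter $\theta$ is called $K'$ in the general case of [6], and $K''$ in the special case. Those are constants in upper bounds and may be enlarged freely. Likewise, $\rho/(2kL)$ plays the role of their sufficiently small constant $h_a$.

2. For the special case, Subsection 7.2 of [6] explicitly rescales only the final test (5.1). We have rescaled (5.2) as well, as its accuracy argument requires. The cost bound holds under either reading. Indeed, with $\delta=\theta h/(1-\alpha)$ in place of $\theta\tau h$ in (5.2), and with $\tau$ constant, the same computation gives $R_h(F_{2h})=O(\delta)$. Hence the test fails $O(1)$ times on each grid.

### 5.5. A Comparison With Earlier Analyses

The discretization and the algorithms are from [6]. So are the one-step estimate (3.3), the triangle inequality used at a change of grid, and the idea of approximating a discrete control law by an admissible one. The shift in Step 4 comes from the bounds of MacQueen [8]. Span contraction through overlapping densities is the classical argument of Doeblin and Dobrushin. Measurable selection by a least parameter is also classical (cf. [9]).

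The present proof differs from that of [6] in three respects. Statement numbers in this list refer to the report version of [6].

1. *The span is read from the stopping test, and accuracy from the residual.* This removes the span bounds for the exact continuous and discrete solutions, and the bounds on their difference (Corollaries 3.1 and 4.1). It also removes the induction over all iterates (Lemmas 3.3 and 7.1). Our iteration count is weaker than that of Lemma 7.2 on grids with $\tau h>1$, but those grids are too cheap to affect the total.

2. *Accessibility is used once, for the discrete operator.* We need neither accessibility of the discretized problem (Theorem 4.2) nor an improved contraction rate for $T$ (Theorem 4.1). The discretization contributes only the term $kLh$ to one estimate, and no measurable selection theorem is invoked.

3. *One count serves both cases.* After the summability inequality, the two cases differ only in the value of $\tau$.

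Almudevar and Arruda [1], and Weissmann, Wilson and Zech [12], obtain the logarithmic saving of multilevel iteration in abstract settings. They assume a perturbed contraction inequality and choose a schedule of accuracies, whereas Theorem 5.1 also concerns an adaptive test and uniformity in $\alpha$ under accessibility. Summability in place of linear convergence is a familiar tool for nested iteration in adaptive finite element methods; see Bringmann et al. [4].

## 6. EXTENSIONS

### 6.1. Matching the Lower Bound in the General Case

Chow and Tsitsiklis [5] proved lower bounds of order $[(1-\alpha)^2\epsilon]^{-d}$ for $C(\alpha,\epsilon)$ and $[(1-\alpha)\epsilon]^{-d}$ for $C_{\rm acc}(\alpha,\epsilon)$. Thus (1.3) is sharp, while (1.2) leaves a gap of order $1/(1-\alpha)$.

The estimates above close this gap if the iterations use a coarse grid to integrate corrections. That device goes back to the two-grid methods of Brakhage [3] and Atkinson [2]. For Bellman equations it appears in operator splitting value iteration [10] and, with sampling, in variance-reduced value iteration [11]. We have not seen the following bound stated, although we have not consulted the thesis [7].

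**Theorem 6.1:** Under Assumptions A.1–A.4,

$$C(\alpha,\epsilon)=O\left(\Big[\frac1{(1-\alpha)^2\epsilon}\Big]^{2n+m}\right).$$

**Proof:** Let $\tau=1/(1-\alpha)$ and $\theta=K(1+2L)^6$. Let $N$ be the least positive integer with $N^6\ge2\theta\tau^2/\epsilon$. Then $h=N^{-6}$ and $\eta=N^{-4}$ are grid-sizes, and each $\eta$-cell is a union of $h$-cells. Also, $h$ satisfies (5.1) and $\tau\le N^3$.

For $v\in C_h$, let $v'$ be a nearest point of $C_\eta$. Given $J$ simple on the fine grid, define

$$AV(x)=\min_{v\in U_h(x)}\Big\{g(\bar x,v)+\alpha\int J(y)P_h(y|x,v)\,dy+\alpha\int(V-J)(y)P_\eta(y|x,v')\,dy\Big\},$$

where $\bar x$ refers to the fine grid. The operator $A$ satisfies (2.2), and $AJ=T_hJ$. By (3.2), both densities in this formula are within $L\eta$ of $P(\cdot|x,v)$ in $L^1$. So (2.1) gives

$$\|AV-T_hV\|_\infty\le L\eta\,\|V-J\|_Q.$$

A *round* replaces $J$ by $V=A^{N^4}J$. The increments $\|A^{t+1}J-A^tJ\|_Q$ are nonincreasing and have sum at most $\tau R_h(J)$. Hence $\|V-J\|_Q\le\tau R_h(J)$ and $\|AV-V\|_Q\le\eta\tau R_h(J)$. It follows that

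$$R_h(V)\le(1+2L)\,\eta\tau R_h(J)\le\frac{1+2L}{N}\,R_h(J).$$

Six rounds, starting from $J=0$, leave a residual of at most $2K(1+2L)^6h=2\theta h$. The test (5.2) is then passed. By (5.5), Step 4 produces a function within $\epsilon$ of $J^*$.

In each round, the first two terms in $A$ are tabulated once, at cost $O(h^{-d})$. An application of $A$ then integrates $V-J$ over the coarse cells, evaluates the third term for each coarse state and control, and minimizes. This costs $O(\eta^{-d}+h^{-(n+m)})$. Since $d\ge2$ and $n\ge1$, a round costs

$$O\big(N^{6d}+N^4(N^{4d}+N^{6d-6n})\big)=O(N^{6d}).$$

Finally, $N^6=O(\tau^2/\epsilon)$. **Q.E.D.**

### 6.2. Conclusions

Both multigrid bounds of Chow and Tsitsiklis follow from the one-step error (3.3) and the summability inequality (4.2). With a coarse-grid correction, the same estimates show that the work of a bounded number of fine-grid iterations suffices even without accessibility.
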